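# Confidence Intervals of Every Order of Accuracy for the Entropy-based Coefficient of Determination

Claude

*Autonomous unpublished manuscript*

**Abstract**

The entropy-based coefficient of determination $\rho_V^2$ measures how much a model improves on a nested submodel. Li (2026) bases inference for it on a statistic $F_V$ whose law is non-central $F$ to first order, provided that $\rho_V^2=O(1/n)$. In this paper, we remove the restriction on the effect size and raise the accuracy to every order. For every $r$, we construct non-randomized confidence bounds with coverage error $O(n^{-r})$, uniformly over null, local, intermediate and fixed effects. To first order, they agree with Li's bounds for small effects and with the efficient Wald bounds for larger ones. They also yield a corrected statistic whose Kolmogorov distance from the non-central $F$ law is smaller than every power of $1/n$. In contrast, in skewed exponential families, neither Bartlett correction nor a parametric bootstrap of $F_V$ reduces the uniform error below order $n^{-1/2}$. The theory requires fixed dimension, Edgeworth expansions for the estimator, and a smooth effect size with no critical point outside the submodel. We verify these conditions for exponential families, including logistic and Poisson regression with continuous tested covariates.

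**List of Abbreviations: CI** (Confidence Interval); **EV** (Entropic Variance); **KL** (Kullback–Leibler); **MLE** (Maximum Likelihood Estimator).

# 1 Introduction

An interval for an effect size is needed because the analyst does not know whether the effect is absent, small or large. Its accuracy should therefore hold in all three cases at once. Consider nested models $\mathcal M_0\subset\mathcal M_1$ with $p_0$ and $p_1=p_0+k$ parameters. Let $\Delta$ be their population cross-entropy difference per observation, and let $D_{1\setminus0}$ be the deviance. The EV effect size is $\rho_V^2=1-e^{-2\Delta}$. The main distributional result of Li (2026, Eq. (3) and Theorem S9) is

$$F_V=\frac{n-p_1}{k}\left(e^{D_{1\setminus0}/n}-1\right)\ \dot\sim\ F_{k,n-p_1}(\lambda_V),\qquad \lambda_V=\frac{n\rho_V^2}{1-\rho_V^2}.\tag{1}$$

It is a first-order result for a correctly specified $\mathcal M_1$ and bounded $\lambda_V$.

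Earlier work falls into two groups. The first treats a range of effect sizes to first order. The non-central $\chi^2$ approximation goes back to Wald (1943), and the normal approximation at fixed alternatives is treated by Vuong (1989). Kent (1983) and Commenges et al. (2008) use such approximations for information gain. Shi (2015) and Liao and Shi (2020) obtain uniformly valid model comparisons, also under misspecification.

The second group attains higher order in one regime. At the null, Bartlett correction gives error $O(n^{-2})$ (Barndorff-Nielsen & Hall, 1988). At a fixed alternative, modified likelihood roots give third order (Barndorff-Nielsen, 1986), and Edgeworth inversion or bootstrap iteration gives any order (Hall, 1983; Beran, 1987; Hall & Martin, 1988). These arguments need a non-vanishing gradient, and the gradient of $\rho_V^2$ vanishes on $\mathcal M_0$. Between the two regimes, the law of the deviance has a term of order $n^{-1/2}$ (Peers, 1971; Hayakawa, 1975). Recent work on growing dimension treats the likelihood ratio at the true parameter (Chardon et al., 2026; Naumov et al., 2026). We know of no earlier general construction that is accurate beyond first order uniformly in the effect size.

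This paper gives one for every order. For each $r$ we construct bounds $L_u$, computed from the MLE, such that

$$\sup_{\theta\in K}\ \sup_{\delta\le u\le1-\delta}\left|P_\theta(L_u\le\rho_V^2)-u\right|=O(n^{-r}),\tag{2}$$

where the compact set $K$ may contain both null points and large effects. The main obstacle is that the error in Eq. (1) depends on the direction of the effect, which cannot be estimated consistently near the null. We show that every term of the error nevertheless has an unbiased estimator conditionally on the deviance in the Gaussian limit, and that this suffices to remove it.

Sec. 2 gives the definitions and conditions. Sec. 3 presents the intervals and the corrected form of Eq. (1). Sec. 4 treats exponential families, and Sec. 5 concludes. Formal statements and proofs are in the *Supplementary Materials*.

# 2 Population Effect Sizes and Regularity Conditions

## 2.1 Definitions of $\rho_V^2$, $\rho_{SV}^2$ and the General Effect Size

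The observations are independent, the design is fixed, and the data come from $\mathcal M_1$ at $\theta=(\psi,\tau)\in\mathbb R^k\times\mathbb R^{p_0}$. The submodel is $\mathcal M_0=\{\psi=0\}$. Then $\Delta(\theta)$ is the average KL divergence from $\theta$ to its projection $\theta_0$ on $\mathcal M_0$. Let $\Sigma(\theta)$ be the inverse of the average Fisher information.

We treat any **effect size** of the form

$$\omega(\theta)=2\gamma(\theta)\Delta(\theta),\qquad\gamma>0.\tag{3}$$

The choice $\gamma=(1-e^{-2\Delta})/(2\Delta)$ gives $\rho_V^2$. For discrete responses, multiplying it by $c_0=\nu_0^*/(\nu_0^*-1)$ gives Li's standardized $\rho_{SV}^2$. Here $\nu_0^*$, the EV of $\mathcal M_0$, is the exponential of twice its cross-entropy.

## 2.2 Regularity Conditions

All these functions may depend on $n$. We call a function **uniformly smooth** if it and each of its derivatives are bounded uniformly in $n$. Fix a compact set $K$ and a bounded open neighbourhood $K^+$. Put $\epsilon=n^{-1/2}$ and $W=\sqrt n(\hat\theta-\theta)$, with $|W|=\infty$ if the MLE does not exist. Let $\Pi$ be either the identity matrix or the first $k$ rows of $\Sigma$, with the same choice in (C2) and (C3).

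- **(C1)** On $K^+$, the functions $\Sigma$ and $\Delta$ are uniformly smooth, the eigenvalues of $\Sigma$ are at least $c>0$, and
$$\Delta\ge c|\psi|^2,\qquad 2\Delta=\psi^\top\Sigma_{\psi\psi}^{-1}\psi+O(|\psi|^3).$$
- **(C2)** On $K^+$, the function $\gamma\ge c$ is uniformly smooth and $|\Pi\nabla\omega|\ge c|\psi|$.
- **(C3)** There are polynomials $P_j(w;\theta)$, of degrees independent of $n$, whose coefficients are uniformly smooth on $K^+$ and which have the following property. Put $q_N=\varphi_{\Sigma(\theta)}(1+\sum_{j=1}^{N-1}\epsilon^jP_j)$, where $\varphi_\Sigma$ is the centred normal density. For every $N$, we have $P_\theta(|W|>\log n)=O(\epsilon^N)$ and
$$P_\theta\{|W|\le\log n,\ \Xi(W)\le0\}=\int_{|w|\le\log n,\ \Xi\le0}q_N\,dw+O(\epsilon^N),$$
uniformly over $\theta\in K$ and over any admissible family of functions $\Xi$.

A family is **admissible** if its members are continuous on $|w|\le2\log n$ and if, for some $c>0$, they have common derivative bounds and satisfy $|\Pi(\theta)\nabla\Xi|\ge c$ on $\{|\Xi|<c\}$.

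Condition (C1) is the usual quadratic behaviour of the KL divergence. The gradient bound in (C2) is automatic near $\mathcal M_0$. Condition (C3) asks for Edgeworth expansions of the kind studied by Bhattacharya and Ghosh (1978). The second choice of $\Pi$ weakens (C3) enough to allow lattice nuisance statistics.

Comparisons with $F_V$ use one more condition, which is an identity in exponential families.

- **(C4)** If $n\Delta(\theta)=O(1)$, then $D_{1\setminus0}=2n\Delta(\hat\theta)+O_p(\epsilon)$.

# 3 Corrected Bounds and Statistical Inferences

## 3.1 CIs for $\rho_V^2$ and $\rho_{SV}^2$

Theorem S3 proves Eq. (2), under (C1)–(C3), for every effect size of the form (3). The bounds are non-increasing in $u$, so for $\alpha\ge2\delta$,

$$P_\theta\left(L_{1-\alpha/2}\le\omega<L_{\alpha/2}\right)=1-\alpha+O(n^{-r})\quad\text{uniformly on }K.\tag{4}$$

This accuracy costs no length at first order. When $\lambda_V$ is bounded, the endpoints for $\rho_V^2$ lie on the scale $1/n$ and differ from Li's by $O_p(n^{-3/2})$. When $n\omega\to\infty$,

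$$L_u=\omega(\hat\theta)-\{\Phi^{-1}(u)+o_p(1)\}\sqrt{\nabla\omega^\top\Sigma\nabla\omega/n},\tag{5}$$

which is the Wald bound with the Cramér–Rao standard error.

## 3.2 The Corrected $F_V$ Distribution

Let $\mathcal F(\cdot\,;\lambda)$ be the distribution function of $F_{k,n-p_1}(\lambda)$. Theorem S4 constructs a statistic $F_V^\dagger(\rho^2)$, depending on the hypothesized effect size, such that

$$\sup_{\theta\in K}\ \sup_x\left|P_\theta\{F_V^\dagger(\rho_V^2)\le x\}-\mathcal F(x;\lambda_V)\right|=O(n^{-r})\quad\text{for every }r.\tag{6}$$

In the regime of Eq. (1), it equals $F_V+O_p(n^{-1/2})$. To include the extreme tails in Eq. (6), we use an auxiliary random number on an event whose probability tends to zero. At any fixed level, the resulting tests are non-randomized for large $n$.

## 3.3 Interpretation via Conditional Unbiasedness

Write $G_m(x,\lambda)$ and $g_m(x,\lambda)$ for the distribution function and density of $\chi_m^2(\lambda)$. Let $x_u(\lambda)$ be the $u$-quantile of $\chi_k^2(\lambda)$, and put

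$$\Lambda_u(x)=\min\{\lambda\ge0:x\le x_u(\lambda)\}.$$

Near the null, the limit experiment observes $Z\sim\mathrm N(h,I_k)$ and the target is $\lambda=|h|^2$. There $P\{\Lambda_u(|Z|^2)\le\lambda\}=u$ exactly. This bound has an atom at zero, and it relies on the Hessian of $\omega$ being a multiple of the efficient information. General functionals with vanishing gradient lack this structure; see Chen and Fang (2019) and the impossibility results of Bei and Navjeevan (2026).

Adding $\epsilon^jb(Z)$ to $|Z|^2$ lowers the coverage, to leading order, by $\epsilon^jg_k\,\mathbb E[b(Z)\mid|Z|^2=x]$. For a homogeneous harmonic polynomial $H$ of degree $l$, a form of the Hecke–Bochner identity (Stein & Weiss, 1971, Ch. IV) gives

$$g_k(x,\lambda)\,\mathbb E\left[H(Z)\mid|Z|^2=x\right]=H(h)\,g_{k+2l}(x,\lambda).\tag{7}$$

Each harmonic component of the error can therefore be cancelled. This is a non-central counterpart of the Bartlett-type corrections of Cordeiro and Ferrari (1991). We use it while $\lambda$ is below a small power of $n$. Beyond that point the direction is estimable, and we use the additive iteration of Hall (1983) and Hall and Martin (1988).

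# 4 An Application to Exponential-Family Regression

## 4.1 Logistic and Poisson Regression

Suppose that observation $i$ has density $\exp\{\theta^\top S_i-A_i(\theta)\}$ for $\theta$ in an open convex set $\Theta$ containing the closure of $K^+$. Put $A=n^{-1}\sum_iA_i$ and assume the following.

- **(E1)** On each compact subset of $\Theta$, the $A_i$ are uniformly bounded and $A''\succeq cI$. The projections $\theta_0$ of points of $K^+$ stay in a fixed compact subset of $\Theta$.
- **(E2)** For all $b,B>0$, we have $\prod_i|\mathbb E_\theta e^{\mathrm is^\top S_i}|=O(n^{-B})$, uniformly over $\theta\in K$, $|s_\psi|\ge b$ and $|s|\le n^B$.

Theorem S5 shows that these imply (C1)–(C4) for $\rho_V^2$. They hold for almost every bounded random design in logistic or Poisson regression with continuous tested covariates. The nuisance covariates may include an intercept and factors. Logistic $\rho_{SV}^2$ is covered as well.

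Condition (E2) combines the ideas of the partial Cramér condition (Bai & Rao, 1991) and the weak Cramér condition (Angst & Poly, 2017). Kong and Levin (1996) give earlier expansions for logistic regression.

## 4.2 The Limits of the Uncorrected Statistic

At a null point $\theta_0$, choose a basis $e_1,\dots,e_{p_1}$ that is orthonormal for $A''(\theta_0)$ and whose last $p_0$ vectors span $\mathcal M_0$. With $\kappa=A'''(\theta_0)$ and $h$ in the span of the first $k$ vectors, put

$$\kappa_3(h)=\kappa(h,h,h),\qquad\kappa_1(h)=\sum_{j\le k}\kappa(h,e_j,e_j),\qquad\kappa_0(h)=\sum_{j>k}\kappa(h,e_j,e_j).$$

If $\theta$ projects to $\theta_0$, the standardized score at $\theta_0$ has a mean of the form $(h,0)$. For bounded $\lambda=2n\Delta$, the Peers–Hayakawa expansion, recentred at $\lambda$, reads

$$P_\theta(D_{1\setminus0}\le x)=G_k(x,\lambda)+\epsilon E+o(\epsilon),\qquad E=\kappa_0(h)g_{k+2}+\tfrac13\kappa_3(h)(g_{k+2}-g_{k+4}).\tag{8}$$

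The term $E$ is odd in $h$, while $\lambda$ is even to leading order. Theorem S6 deduces that no recalibration of $F_V$ by a reference distribution, Bartlett factor or parametric bootstrap has uniform error $o(n^{-1/2})$, unless the relevant skewness vanishes.

Our first correction adds $\epsilon b_1$ to the deviance. The polynomial $H_3(z)=\kappa_3(z)-3|z|^2\kappa_1(z)/(k+2)$ is harmonic, so Eqs. (7) and (8) give, for $|z|^2\ge x_u(0)$,

$$b_1(z)=\kappa_0(z)+\frac{g_{k+2}-g_{k+4}}3\left\{\frac{H_3(z)}{g_{k+6}}+\frac{3\lambda\,\kappa_1(z)}{(k+2)g_{k+2}}\right\}.\tag{9}$$

Here $\lambda=\Lambda_u(|z|^2)$ and $g_m=g_m(|z|^2,\lambda)$.

At a fixed effect, Eq. (1) can fail at first order. By the delta method, $e^{D_{1\setminus0}/n}$ has asymptotic variance $4e^{4\Delta}\nabla\Delta^\top\Sigma\nabla\Delta/n$, whereas Eq. (1) assigns it $2(e^{4\Delta}-1)/n$. For exponential observations with mean $3$ and null mean $1$, we have $\Delta=2-\log3$ and $\nabla\Delta^\top\Sigma\nabla\Delta=4$. The uncorrected 95% interval then has limiting coverage of about 51%, while Eq. (4) continues to hold.

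# 5 Conclusion and Future Work

After correction, the non-central $F$ law for the EV effect size holds to every order and over the whole range of effects. The corresponding intervals keep their first-order length.

The results are asymptotic, and their constants depend on $r$, $\delta$ and $K$. The higher corrections are defined recursively, and we have not studied their numerical behaviour. Growing dimension, a misspecified full model and non-randomized inference with lattice tested statistics are not covered.

# Supplementary Materials

# A Properties of the Non-central $\chi^2$ Distribution

## A.1 Notations and Definitions

Throughout, $u\in[\delta,1-\delta]$, and constants do not depend on $n$, $\theta$ or $u$. We fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

A smooth function $a(x,\tau,u)$, $x\ge0$, is a **symbol of order $m$** if each derivative containing $i$ differentiations in $x$ is $O((1+x)^{m-i})$. Let $\mathcal A$ consist of the finite sums

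$$b(z,\tau,u)=\sum H(z)\,a(|z|^2,\tau,u),$$

where each $H$ is a fixed homogeneous harmonic polynomial on $\mathbb R^k$ and each $a$ is a symbol.

Every polynomial is a sum of terms $|z|^{2i}H(z)$. Hence $\mathcal A$ is an algebra containing the polynomials with uniformly smooth coefficients. For each $b\in\mathcal A$ there is a single exponent $m$ such that every derivative containing $i$ differentiations in $z$ is $O((1+|z|)^{m-i})$.

The Poisson mixture series for $g_m$ gives

$$\begin{gathered}\partial_\lambda G_m=-g_{m+2},\qquad2\partial_\lambda g_m=g_{m+2}-g_m,\\ xg_m=mg_{m+2}+\lambda g_{m+4},\qquad2x\,\partial_xg_m=(m-2-x)g_m+\lambda g_{m+2}.\end{gathered}\tag{S1}$$

## A.2 Regularity of the Quantiles

**Theorem S1 (Quantile Symbols).** *The function $x_u(\lambda)$ is a symbol of order one in $\lambda$, with $x_u\ge c$, $c\le\partial_\lambda x_u\le C$ and $\partial_ux_u\ge c$. For $m\ge k$ and $i\ge0$, the functions*

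$$1/g_m,\qquad\partial_x^ig_m,\qquad\int_0^xy^ig_m(y,\lambda)\,dy,$$

*evaluated at $x=x_u(\lambda)$, are symbols. For large $x$,*

$$\sqrt{\Lambda_u(x)}=\sqrt x-\zeta(x^{-1/2},u),\tag{S2}$$

*where $\zeta$ is smooth up to $0$ and $\zeta(0,u)=\Phi^{-1}(u)$.*

*Proof.* The implicit function theorem gives $\partial_\lambda x_u=g_{k+2}/g_k$ and $\partial_ux_u=1/g_k$, and it proves all claims for bounded $\lambda$.

For large $\lambda$, put $s=\lambda^{-1/2}$. The density of $\sqrt{\chi_m^2(\lambda)}-\sqrt\lambda$ at $y$ is

$$\varphi(y)(1+sy)^{(m-1)/2}\,\mathcal I_m\!\left(\frac{s^2}{1+sy}\right),\qquad\mathcal I_m(1/v)=\sqrt{2\pi v}\,e^{-v}I_{m/2-1}(v).\tag{S3}$$

Hankel's expansion of the Bessel function holds in a sector (Olver et al., 2010, §10.40), so it may be differentiated. Thus $\mathcal I_m$ is smooth up to $0$, with $\mathcal I_m(0)=1$. For bounded $y$ and small $s\ge0$, the integral of Eq. (S3) over $[y,\infty)$ is therefore smooth in $(s,y)$.

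By the implicit function theorem, $\sqrt{x_u}-\sqrt\lambda$ is smooth in $(s,u)$ up to $s=0$. So are $G_m$ and $\sqrt\lambda\,g_m$ along the quantile. At $s=0$ these three functions equal $\Phi^{-1}(u)$, $u$ and $\varphi(\Phi^{-1}(u))/2$. A smooth function of $(\lambda^{-1/2},u)$ satisfies the symbol estimates of order zero, and Eq. (S1) reduces the remaining functions to these. Finally, $s\mapsto x_u^{-1/2}$ is smooth with derivative one at zero, and inverting it gives Eq. (S2). ∎

## A.3 Conditional Unbiased Estimation

For $Z\sim\mathrm N(h,I_k)$, $\lambda=|h|^2$ and $x=x_u(\lambda)$, define

$$(\mathcal Tb)(h,\tau,u)=g_k(x,\lambda)\,\mathbb E\left[b(Z,\tau,u)\mid|Z|^2=x\right].$$

**Theorem S2 (Inversion of the Conditional Expectation).** *Eq. (7) holds, and every element of $\mathcal A$ equals $\mathcal Tb$ for some $b\in\mathcal A$.*

*Proof.* Completing the square and using the mean value property of $H$ gives

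$$\mathbb E\left[H(Z)e^{-s|Z|^2}\right]=H(h)(1+2s)^{-(k+2l)/2}e^{-s\lambda/(1+2s)}.$$

This is the Laplace transform of $H(h)g_{k+2l}(\cdot,\lambda)$, which proves Eq. (7).

Given a term $H(h)a(|h|^2,\tau,u)$, define

$$\tilde a(x,\tau,u)=\frac{a(\Lambda_u(x),\tau,u)}{g_{k+2l}(x,\Lambda_u(x))},\qquad x\ge x_u(0).$$

By Theorem S1, it satisfies the symbol estimates on this half-line. Seeley (1964) gives a linear extension operator across the endpoint of a half-line that is bounded in every local $C^m$ norm. Applying it in the variable $x-x_u(0)$ extends $\tilde a$ to a symbol. By Eq. (7), the function $b=H(z)\tilde a(|z|^2,\tau,u)$ is mapped to the given term. ∎

# B Asymptotic Theory of the Corrected Bounds

## B.1 Uniform Coverage to Every Order

**Theorem S3 (Uniform Confidence Bounds).** *Assume (C1)–(C3). For every integer $r\ge1$ and every $\delta\in(0,1/2)$, there are non-negative functions $L_u$ of the MLE, continuous and non-increasing in $u\in[\delta,1-\delta]$ for large $n$, with the following properties.*

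1. ***Coverage:*** *$P_\theta\{L_u\le\omega(\theta)\}=u+O(n^{-r})$, uniformly in $\theta\in K$ and $u$.*
2. ***Small effects:*** *Along sequences in $K$ with $n\omega=O(1)$,*
$$nL_u=\gamma(\hat\theta)\Lambda_u(2n\Delta(\hat\theta))+O_p(\epsilon).$$
*If also (C4) holds and $\omega=\rho_V^2$, then $L_u$ is within $O_p(n^{-3/2})$ of the bound obtained by inverting Eq. (1).*
3. ***Larger effects:*** *Along sequences in $K$ with $n\omega\to\infty$, Eq. (5) holds.*

*Proof.* We work on a neighbourhood of $K$, which we shrink finitely many times. Outside it, or if the MLE does not exist, we set $L_u=0$.

**Step 1: A Smooth Surrogate Model**

Put $N=2r+1$. Let $Q_\theta$ be the measure under which $\vartheta=\theta+\epsilon w$ and $w$ has density

$$q(w;\theta)=q_N(w;\theta)\,\chi(2|w|/\log n).$$

For large $n$, this density is non-negative, is supported on $|w|\le\log n$, and has mass $1+o(1)$. Each of its derivatives in $(w,\theta)$ is $O(e^{-c|w|^2})$. We first obtain the coverage under $Q_\theta$.

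Put $R=\sqrt{n\omega}$. Conditions (C1) and (C2) give, off $\mathcal M_0$,

$$R\asymp|\psi|/\epsilon,\qquad|\Pi\,\epsilon\nabla R|\ge c,\qquad|\nabla^i(\epsilon R)|\le C_i|\psi|^{1-i}.\tag{S4}$$

In particular, $|R(\vartheta)-R(\theta)|\le C\log n$ on the support of $Q_\theta$. Let $\ell=n^\beta$, where $\beta\in(0,1/4)$ will be chosen in Step 3. Exponents denoted by $B$ may increase from line to line, but do not depend on $\beta$.

**Step 2: Coordinates near the Submodel**

For small $\psi$, Taylor's formula gives $2\Delta=\psi^\top J\psi$, where

$$J(\psi,\tau)=2\int_0^1(1-s)\nabla_\psi^2\Delta(s\psi,\tau)\,ds,\qquad J(0,\tau)=\Sigma_{\psi\psi}^{-1}.$$

Put $\mu=J^{1/2}\psi$. Then $(\mu,\tau)$ is a uniformly smooth coordinate system near $\mathcal M_0$, with uniformly smooth inverse, and $2\Delta=|\mu|^2$. For $R(\theta)\le7\ell$, write in these coordinates

$$\theta=(\epsilon h,\tau),\qquad\vartheta=(\epsilon Z,\tau+\epsilon V).$$

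Change variables from $w$ to $(Z-h,V)$, and expand the density in the displayed $\epsilon$ with $(h,\tau)$ fixed. Its $N$-th derivative in $\epsilon$ is $O(\ell^B)$ on $|Z-h|+|V|\le C\log n$. The cutoff and the Gaussian tails contribute less than any power of $\epsilon$. Hence the density is within $O(\epsilon^N\ell^B)$, in $L^1$, of

$$\varphi_\tau(Z-h,V)\Big\{1+\sum_{j=1}^{N-1}\epsilon^j\pi_j(Z,V,h;\tau)\Big\}.\tag{S5}$$

The $\pi_j$ are polynomials with coefficients uniformly smooth in $\tau$. The centred Gaussian density $\varphi_\tau$ has first marginal $\mathrm N(0,I_k)$, because $J^{1/2}\Sigma_{\psi\psi}J^{1/2}=I_k$ on $\mathcal M_0$.

**Step 3: The Harmonic Correction**

Let $z=\mu/\epsilon$. For $b_1,\dots,b_{N-1}\in\mathcal A$, define the following functions of $(\vartheta,u)$:

$$T_u=2n\Delta+\chi\!\left(\frac R{8\ell}\right)\sum_{j=1}^{N-1}\epsilon^jb_j(z,\tau,u),\qquad M_0=\{\gamma\Lambda_u(T_u)\}^{1/2}.\tag{S6}$$

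Let $R(\theta)\le7\ell$, $\lambda=|h|^2$ and $x=x_u(\lambda)$. The cutoff equals one on the support of $Q_\theta$. There, $M_0\le R(\theta)$ holds exactly when $|Z|^2+\xi\le x$, where

$$\xi=\sum_j\epsilon^jb_j(Z,\tau+\epsilon V,u)+x_u(\lambda)-x_u\!\left(\lambda\,\frac{\gamma(\epsilon h,\tau)}{\gamma(\epsilon Z,\tau+\epsilon V)}\right).$$

On $|Z|\le C\ell$ and $|V|\le\ell$, the function $\xi$ and all its derivatives in $(Z,V)$ are $O(\epsilon\ell^B)$. Taylor's formula gives $\xi=\sum_{j=1}^{N-1}\epsilon^j\xi_j+O(\epsilon^N\ell^B)$, and this expansion may be differentiated $N$ times in $Z$.

Call a function **separable** if it is a finite sum of products of an element of $\mathcal A$ in $Z$, an element of $\mathcal A$ in $h$, and a monomial in $V$. Every $\pi_j$ and $\xi_j$ is separable. Moreover, $\xi_j-b_j(Z,\tau,u)$ involves only $b_1,\dots,b_{j-1}$.

We use a one-dimensional expansion. If $f(y)$ is integrable and smooth near $x$, and $\xi(y)$ is uniformly small and also small in $C^N$ near $x$, then

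$$\int_{y+\xi(y)\le x}f\,dy=\sum_{m=0}^{N-1}\frac{(-\partial_x)^m}{m!}\int_0^x\xi^mf\,dy+O\!\left(\|\xi\|_{C^N}^N\|f\|_{C^N}\right).\tag{S7}$$

The norms are taken near $x$, and $\partial_x$ acts on the upper limit. To prove this, put $\Gamma_m(s,x)=\int_{y+s\xi\le x}\xi^mf\,dy$. Differentiating the endpoint gives $\partial_s\Gamma_m=-\partial_x\Gamma_{m+1}$, and Taylor's formula in $s$ gives Eq. (S7).

Apply Eq. (S7) to the density (S5) in the variable $y=|Z|^2$, with $Z/|Z|$ and $V$ fixed. Polar coordinates are smooth near $y=x$ because $x\ge c$. Integrating the remainder costs only a power of $\ell$. Insert the expansion of $\xi$ and collect powers of $\epsilon$. Each coefficient involves a separable function times $\varphi_\tau$.

Integrating out $V$ replaces its monomials by polynomials in $Z-h$. By Eq. (7), each resulting term is an element of $\mathcal A$ in $h$ multiplied by

$$\int_0^xy^ig_{k+2l}(y,\lambda)\,dy\quad(m=0)\qquad\text{or}\qquad\partial_x^{m-1}\{a(x,\tau,u)g_{k+2l}(x,\lambda)\}\quad(m\ge1),$$

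where $a$ is a symbol. At $x=x_u(\lambda)$, both factors are symbols by Theorem S1. Therefore

$$Q_\theta\{M_0\le R(\theta)\}=u+\sum_{j=1}^{N-1}\epsilon^j(E_j-\mathcal Tb_j)(h,\tau,u)+O(\epsilon^N\ell^B),$$

where $E_j\in\mathcal A$ depends only on $b_1,\dots,b_{j-1}$.

Use Theorem S2 to solve $\mathcal Tb_j=E_j$ successively. The $b_j$, and hence $B$, do not depend on $\beta$. Now choose $\beta$ so small that $\ell^B\le\epsilon^{-1/2}$. We obtain

$$Q_\theta\{M_0\le R(\theta)\}=u+O(n^{-r})\qquad\text{for }R(\theta)\le7\ell.\tag{S8}$$

**Step 4: Slowly Varying Quantiles**

Call a function of $(\vartheta,u)$ **slow** if each derivative containing $i\ge0$ differentiations in $\vartheta$ is $O((\epsilon\ell)^{-i})$. Sums, products and smooth functions of slow functions are slow.

Write $D=2n\Delta$. On $\{R\ge\ell/2\}$, Eq. (S4) shows that $\epsilon\nabla R$ and $D^{-1/2}$ are slow. So is $T_u-D$, by the derivative bounds for $\mathcal A$ and the choice of $\beta$. By Eq. (S2),

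$$M_0-R=\sqrt\gamma\left\{\frac{T_u-D}{\sqrt{T_u}+\sqrt D}-\zeta(T_u^{-1/2},u)\right\}\tag{S9}$$

is slow there too.

*Claim.* Suppose that $M-R$ is slow on $\{R\ge\ell/2\}$. For $R(\theta)\ge\ell$, put $\Psi(y)=Q_\theta\{M(\vartheta,u)-R(\theta)\le y\}$. Then $\Psi(e)=u$ has a unique solution $e(\theta,u)$, and this solution is slow. With $\sigma^2=\epsilon^2\nabla R^\top\Sigma\nabla R\asymp1$, it satisfies

$$e=M-R+\sigma\Phi^{-1}(u)+o(1),\qquad|\Psi(0)-u|\asymp|e|.\tag{S10}$$

To prove the claim, fix $\theta^\circ$ with $R(\theta^\circ)\ge\ell$. Write $\theta=\theta^\circ+\epsilon\ell v$, with $|v|$ below a small constant. The variable in question is

$$\Xi=w^\top\int_0^1(\epsilon\nabla R)(\theta+s\epsilon w)\,ds+(M-R)(\theta+\epsilon w,u).$$

Each of its derivatives in $(v,w,u)$ is $O(1+|w|)$. If $\partial_1$ denotes differentiation in $w$ along the direction of $\nabla R(\theta^\circ)$, then $\partial_1\Xi\ge c$.

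Let $f$ be smooth and supported in $|w|\le\log n$, and let $t$ be any coordinate of $(v,u,y)$. Integration by parts gives

$$\partial_t\int_{\Xi\le y}f\,dw=\int_{\Xi\le y}\left\{\partial_tf-\partial_1\!\left(f\,\frac{\partial_t(\Xi-y)}{\partial_1\Xi}\right)\right\}dw.$$

Iterate this identity, starting from $f=q$. The Gaussian bounds of Step 1 show that every derivative of $\Psi$ in $(v,u,y)$ is bounded.

On the support of $q$, we have $\Xi=\epsilon\nabla R(\theta)^\top w+(M-R)(\theta,u)+o(1)$ uniformly. Hence $\Psi(y)=\Phi((y-M+R)/\sigma)+o(1)$. Since $\partial_y^2\Psi$ is bounded, this approximation may be differentiated once in $y$. Thus $\partial_y\Psi\asymp1$ on bounded sets. Eq. (S10) follows, and the implicit function theorem bounds every derivative of $e$ in $(v,u)$. This proves the claim.

**Step 5: Iteration away from the Submodel**

Put $\bar\chi=1-\chi(R/(2\ell))$. It is slow, vanishes for $R\le2\ell$, and equals one for $R\ge4\ell$. Let $e_j$ be the function that the claim associates with $M_j$, and define

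$$M_{j+1}=M_j-\bar\chi e_j.$$

By induction, every $M_j-R$ and every $e_j$ is slow. A quantile moves by no more than the largest change in the underlying variable, so

$$\left|e_{j+1}(\theta)-\{1-\bar\chi(\theta)\}e_j(\theta)\right|\le\sup_{|w|\le\log n}\left|(\bar\chi e_j)(\theta+\epsilon w)-(\bar\chi e_j)(\theta)\right|.\tag{S11}$$

Eqs. (S8) and (S10) give $e_0=O(n^{-r})$ on $\ell\le R\le7\ell$. Since $\log n=o(\ell)$, Eq. (S11) gives inductively

$$e_j=O(n^{-r})\qquad\text{on }\ell\le R\le(5+2^{-j})\ell.$$

It remains to treat $R\ge5\ell$, where $\bar\chi=1$ throughout Eq. (S11). Put $\eta_j=n^{-r}+\sup_{R\ge\ell,\,u}|e_j|$. A function bounded by $\eta$ on a ball, with bounded $C^m$ norm, has gradient $O(\eta^{1-1/m})$ by the Landau–Kolmogorov inequality. Applying this on balls of radius $c\epsilon\ell$, after rescaling, gives

$$|\nabla e_j|\le C(\epsilon\ell)^{-1}\eta_j^{1-1/m}.$$

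Take $m\ge4r/\beta$, so that $\eta_j^{-1/m}\le\ell^{1/4}$. Eq. (S11) now yields

$$\eta_{j+1}\le C_j\left(\ell^{-1/2}\eta_j+n^{-r}\right).$$

After $j_*=\lceil2r/\beta\rceil$ steps, $\eta_{j_*}=O(n^{-r})$. Define

$$M=M_{j_*},\qquad L_u=M(\hat\theta,u)^2/n.$$

Then $Q_\theta\{M\le R(\theta)\}=u+O(n^{-r})$ for all $\theta\in K$. For $R(\theta)\ge\ell$, this follows from Eq. (S10). For $R(\theta)<\ell$, it follows from Eq. (S8), because $M=M_0$ on $\{R\le2\ell\}$.

**Step 6: Transfer to the True Model**

For $R(\theta)\ge\ell$, the functions $\Xi=M(\theta+\epsilon w,u)-R(\theta)$ are admissible, by Eq. (S4) and slowness.

For $R(\theta)<\ell$, describe the event by $\Xi=(|Z|^2+\xi-x)/\sqrt x$. Where $|\Xi|$ is small, we have $|Z|^2\asymp x$ and all derivatives are bounded. There also

$$\nabla_w\Xi=2x^{-1/2}(J^{1/2}Z,\,0)+o(1),$$

so $|\Pi\nabla\Xi|\ge c$ for either choice of $\Pi$. Condition (C3) now proves property 1.

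**Step 7: Monotonicity and First-order Form**

On $\{R\le2\ell\}$, we have $\partial_uT_u=o(1)$ and $\partial_ux_u\ge c$. Hence $T_u-x_u(\lambda)$ decreases in $u$ for every $\lambda$, and $M=M_0$ is non-increasing. On $\{R\ge\ell\}$, Eq. (S10) gives

$$M=R-\sigma\Phi^{-1}(u)+o(1).\tag{S12}$$

Since $\partial_u^2M$ is bounded, this may be differentiated once in $u$, and $\partial_uM<0$. Continuity in $u$ is clear from the construction.

Eq. (S12) also holds when $R\to\infty$ with $R\le\ell$. This follows from Eq. (S9), because $\sigma^2=\gamma+O(|\psi|)$. If $n\omega\to\infty$, then Eq. (S4) gives $R(\hat\theta)/R(\theta)\to1$ and $\sigma(\hat\theta)-\sigma(\theta)\to0$ in probability. Squaring Eq. (S12) proves property 3, since $2\sigma R/n=(\nabla\omega^\top\Sigma\nabla\omega/n)^{1/2}$.

If $n\omega=O(1)$, then $Z=O_p(1)$ and $T_u=|Z|^2+O_p(\epsilon)$. Since $\Lambda_u$ is Lipschitz, the first part of property 2 follows. For $\omega=\rho_V^2$ we have $\gamma(\hat\theta)=1+O_p(1/n)$. Moreover, for bounded $\lambda$,

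$$kF_V=|Z|^2+O_p(\epsilon),\qquad k\mathcal F^{-1}(u;\lambda)=x_u(\lambda)+O(\epsilon).\tag{S13}$$

The first relation follows from (C4). The second follows from $\mathbb E|\chi_d^2/d-1|=O(d^{-1/2})$. Thus inverting Eq. (1) also gives $n^{-1}\{\Lambda_u(|Z|^2)+O_p(\epsilon)\}$. ∎

## B.2 The Non-central $F$ Law to Every Order

**Theorem S4 (Corrected Non-central $F$ Distribution).** *Assume (C1)–(C3) for $\omega=\rho_V^2$. There is a statistic $F_V^\dagger(\rho^2)$ satisfying Eq. (6). At $\rho^2=\rho_V^2$, it uses an auxiliary uniform variable only on an event whose probability tends to zero uniformly on $K$. Under (C4), $F_V^\dagger(\rho_V^2)=F_V+O_p(\epsilon)$ whenever $\lambda_V=O(1)$.*

*Proof.*

**Step 1: A Diagonal Choice of Order**

For each integer $m\ge3$, apply Theorem S3 with $r=m+1$ and $\delta=1/m$. There are constants $n_m$ and $C_m$ such that, for $n\ge n_m$:

- the bounds are monotone, with coverage error at most $C_mn^{-m-1}$;
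- $\sum_j(|b_j|+|\nabla_zb_j|)\le C_m$ for $|z|^2\le m$;
- at points within $\epsilon\log n$ of $K$ with $2n\Delta\le m$, we have $M=M_0$ and the cutoff in Eq. (S6) equals one.

Let $m=m(n)\to\infty$ so slowly that $n\ge n_m$ and $C_m\le\log n$.

**Step 2: The Pivot**

Let $U_0$ be an independent uniform variable on $(0,1)$. Define

$$U=\begin{cases}\delta U_0,&L_\delta\le\rho^2,\\1-\delta U_0,&L_{1-\delta}>\rho^2,\\\min\{u:L_u\le\rho^2\},&\text{otherwise.}\end{cases}$$

At $\rho^2=\rho_V^2$, the coverage bound gives $|P_\theta(U\le u)-u|\le n^{-m}$ for every $u\in[0,1]$. The first two cases have total probability $2/m+O(n^{-m})$. Hence

$$F_V^\dagger(\rho^2)=\mathcal F^{-1}\!\left(U;\frac{n\rho^2}{1-\rho^2}\right)$$

satisfies Eq. (6).

**Step 3: Comparison with $F_V$**

Let $\lambda_V=O(1)$. By tightness, we may restrict to $|Z|^2\le C$ and $U\in[\delta_0,1-\delta_0]$, with $C$ and $\delta_0$ fixed. By continuity in $u$,

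$$T_U=x_U\!\left(n\rho_V^2/\gamma(\hat\theta)\right)=x_U(\lambda_V)+O(1/n).$$

In particular, $|Z|^2\ge x_U(0)-C_m\epsilon$. On $|z|^2\ge x_u(0)$, the function $b_1$ does not depend on $m$. Therefore $b_1(Z)=O(1+C_m^2\epsilon)=O(1)$. The later corrections total $O(C_m\epsilon^2)$. Thus $|Z|^2=x_U(\lambda_V)+O(\epsilon)$, and Eq. (S13) finishes the proof. ∎

# C Exponential Families

## C.1 Verification of the Regularity Conditions

**Theorem S5 (Regularity of Exponential-Family Regression).** *Conditions (E1) and (E2) imply (C1)–(C4) for $\omega=\rho_V^2$, with $\Pi$ equal to the first $k$ rows of $\Sigma$. Moreover:*

1. *(E2) holds for independent observations from one fixed family if a sum of finitely many $S_i$ has a Lebesgue density.*
2. *Consider logistic or Poisson regression with independent, identically distributed, bounded covariates whose second-moment matrix is non-singular. If the tested covariates have a conditional density given the others, then (E1) and (E2) hold for almost every design sequence. In the logistic case, (C2) also holds for $\rho_{SV}^2$.*

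*Proof.*

**Step 1: Geometry of the Effect Size**

By (E1), the $S_i$ have uniformly bounded exponential moments. The $A_i$ therefore extend to uniformly bounded holomorphic functions near each compact subset of $\Theta$, and they are uniformly smooth there.

The projection solves $\nabla_\tau A(\theta_0)=\nabla_\tau A(\theta)$, so it is uniformly smooth. We have

$$\Delta=A(\theta_0)-A(\theta)-A'(\theta)^\top(\theta_0-\theta),\qquad\nabla\Delta=A''(\theta)(\theta-\theta_0).$$

Strong convexity gives $\Delta\ge c|\psi|^2$. Minimizing the quadratic Taylor approximation over the nuisance coordinate gives the expansion in (C1). Since $\Pi\nabla\Delta=\psi$, condition (C2) holds for $\rho_V^2$. The likelihood equation $A'(\hat\theta)=n^{-1}\sum S_i$ gives $D_{1\setminus0}=2n\Delta(\hat\theta)$, which is (C4).

**Step 2: Reduction to a Fourier Estimate**

Put $S=\epsilon\sum_i(S_i-\mathbb ES_i)$. By Chernoff's bound, $P(|S|>c\log n)$ is smaller than every power of $\epsilon$, for each $c>0$. For $|S|\le c\log n$, the MLE exists and $W=\mathcal W(S)$, where

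$$\mathcal W(s)=\epsilon^{-1}\left\{(A')^{-1}(A'(\theta)+\epsilon s)-\theta\right\}.$$

Its derivative is $\Sigma+o(1)$, and its higher derivatives are bounded. For admissible $\Xi$, the function $\tilde\Xi=\Xi\circ\mathcal W$ is therefore uniformly smooth with $|\nabla_\psi\tilde\Xi|\ge c$ on $\{|\tilde\Xi|<c\}$. Covering by small cubes shows that $\{|\tilde\Xi|\le2\eta\}$ has volume $O(\eta\log^{p_1}n)$.

Take $\eta=\epsilon^{N+1}$. Bound the indicator of $\tilde\Xi\le0$ above and below by smooth steps $\varrho(\tilde\Xi/\eta)$, where $\varrho$ is constant on each side of $[-2,2]$. For a small $c'>0$, put

$$f(s)=\chi\!\left(\frac{|s|}{c'\log n}\right)\varrho(\tilde\Xi(s)/\eta).$$

Let $\phi$ be the characteristic function of $S$. Let $\hat q$ be the Fourier transform of its Edgeworth density with terms up to $\epsilon^N$. It suffices to show that

$$\int|\hat f|\,|\phi-\hat q|\,dt=O(\epsilon^N).\tag{S14}$$

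Indeed, substituting $w=\mathcal W(s)$ and expanding in $\epsilon$ then gives (C3). The coefficients of the $P_j$ are polynomials in $\Sigma$ and the derivatives of $A$.

**Step 3: The Frequency Ranges**

We always have $|\hat f|\le C\log^{p_1}n$. For small $b$ and $|t|\le b\sqrt n$,

$$\log\phi(t)=n\{A(\theta+\mathrm i\epsilon t)-A(\theta)\}-\mathrm i\sqrt n\,t^\top A'(\theta).$$

Taylor's formula bounds $|\phi-\hat q|$ by $\epsilon^{N+1}$ times a power of $\log n$ on $|t|\le\log n$. It also gives $|\phi|\le e^{-c|t|^2}$ on $|t|\le b\sqrt n$. So this range contributes $O(\epsilon^N)$. Beyond it, $\hat q$ is negligible, and there are three cases.

For $|t|>n^B$, ordinary integration by parts gives $|\hat f|\le C_m(\eta|t|)^{-m}\log^{p_1}n$. This suffices for large $B$ and $m$.

For $b\sqrt n<|t|\le n^B$ with $|t_\psi|\ge b'|t|$, where $b'>0$ is fixed, (E2) makes $\phi$ smaller than every power of $\epsilon$.

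Finally, let $|t|>b\sqrt n$ and $|t_\psi|<b'|t|$. With $v=t/|t|$, define the uniformly smooth vector field

$$Y=v-\chi(3|\tilde\Xi|/c)\,\frac{v^\top\nabla\tilde\Xi}{|\nabla_\psi\tilde\Xi|^2}\,(\nabla_\psi\tilde\Xi,\,0).$$

It is tangent to the level sets of $\tilde\Xi$ near zero, so it annihilates $\varrho(\tilde\Xi/\eta)$. For small $b'$, it satisfies $Y^\top t\ge|t|/2$. Integrating by parts $m$ times along $Y$ gives $|\hat f|\le C_m|t|^{-m}\log^{p_1}n$, with no loss in $\eta$. This proves Eq. (S14).

**Step 4: The Examples**

In case 1, the densities of the finite sum form an $L^1$-compact set as $\theta$ ranges over $K$. By the Riemann–Lebesgue lemma, their characteristic functions have modulus at most $1-c$ on $|s|\ge b$. This gives (E2).

In case 2, almost surely $n^{-1}\sum\mathbf x_i\mathbf x_i^\top\succeq cI$ for large $n$, which gives the Hessian bound. The KL divergence from $\theta$ is convex in its second argument and at least $c$ at unit distance, so it grows at least linearly. Its value at $(0,\tau)$ is bounded. Hence the projections are bounded, and (E1) holds.

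The Bernoulli and Poisson characteristic functions give

$$\prod_i\left|\mathbb E_\theta e^{\mathrm is^\top S_i}\right|\le\exp\Big\{-c\sum_i(1-\cos s^\top\mathbf x_i)\Big\}.$$

Also $\mathbb E\cos s^\top\mathbf x\le\mathbb E\left|\mathbb E[e^{\mathrm is_\psi^\top\mathbf x_\psi}\mid\mathbf x_\tau]\right|$. The right side is continuous, is below one for $s_\psi\ne0$, and tends to zero at infinity. It is therefore at most $1-c$ for $|s_\psi|\ge b$.

The function $n^{-1}\sum_i\cos s^\top\mathbf x_i$ is uniformly Lipschitz. Hoeffding's inequality on a grid of polynomial size and the Borel–Cantelli lemma bound it by $1-c/2$ on $\{|s_\psi|\ge b,\ |s|\le n^B\}$, eventually and almost surely. Taking rational $b$ and $B$ gives (E2).

In the logistic case, $c_0$ is a uniformly smooth function of $\theta_0$, because the entropy of the null fit is bounded away from zero. Since $\theta_0$ depends only on $\nabla_\tau A(\theta)$, we have $\Pi\nabla c_0=0$. Thus $\Pi\nabla\rho_{SV}^2=2c_0e^{-2\Delta}\psi$, and (C2) holds. ∎

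## C.2 The $n^{-1/2}$ Barrier for Recalibration

**Theorem S6 (Lower Bound for Bartlett Correction and the Bootstrap).** *Assume (E1) and (E2). Then Eq. (8) holds uniformly for bounded $\lambda$ and for $x$ in compact subsets of $(0,\infty)$.*

*Suppose further that $K=\{|\psi|\le c\}\times K_0$ and*

$$\liminf_n\ \sup_{\tau\in K_0,\ |h|=1}\left(|\kappa_0(h)|+|\kappa_3(h)|\right)>0.$$

*Fix $u\in(0,1)$. Consider a rule that accepts $\rho^2$ when $D_{1\setminus0}\le\hat x(\rho^2)$, or equivalently when $F_V$ is at most a critical value. Suppose that $\hat x$ is either*

1. *a non-random function of $(n,\rho^2)$ times a possibly random factor within $C/n$ of one, or*
2. *the exact $u$-quantile of $D_{1\setminus0}$ under a data-dependent parameter in $K$ with effect size $\rho^2$.*

*Then*

$$\liminf_n\ \sqrt n\,\sup_{\theta\in K}\left|P_\theta\{D_{1\setminus0}\le\hat x(\rho_V^2)\}-u\right|>0.$$

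*Proof.*

**Step 1: Expansion of the Deviance**

Write $D=D_{1\setminus0}$, and let $X=(X_1,X_0)$ be the standardized score at $\theta_0$. Expanding the Legendre transforms for the two models gives

$$D=|X_1|^2-\tfrac\epsilon3\{\kappa(X,X,X)-\kappa(X_0,X_0,X_0)\}+O(\epsilon^2|X|^4).$$

Evaluating this at the mean gives $\lambda=|h|^2-\epsilon\kappa_3(h)/3+O(\epsilon^2)$.

Up to $O(\epsilon^2)$, the vector $X$ has covariance $I+\epsilon\kappa(h,\cdot,\cdot)$ and third cumulant $\epsilon\kappa$. The function $D-x$ is admissible, so Theorem S5 lets us integrate against the Edgeworth density. Put $\mathcal J(h)=G_k(x,|h|^2)$. Applying Eq. (S7) and averaging over $X_0$ gives

$$P(D\le x)=\mathcal J+\epsilon\left\{\tfrac12\kappa(h,\nabla,\nabla)\mathcal J+\tfrac16\kappa(\nabla,\nabla,\nabla)\mathcal J+g_k\mathbb E\left[\tfrac13\kappa_3(Z)+\kappa_0(Z)\mid|Z|^2=x\right]\right\}+o(\epsilon).$$

Let primes denote derivatives of $G_k$ in $\lambda$. By Eqs. (7) and (S1), the three terms in braces are

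$$\kappa_1G'+2\kappa_3G'',\qquad2\kappa_1G''+\tfrac43\kappa_3G''',\qquad\tfrac13\kappa_3g_{k+6}+\kappa_1g_{k+4}+\kappa_0g_{k+2}.$$

Also $\mathcal J=G_k(x,\lambda)+\epsilon\kappa_3G'/3+O(\epsilon^2)$. Substitute

$$G'=-g_{k+2},\qquad G''=\tfrac12(g_{k+2}-g_{k+4}),\qquad G'''=-\tfrac14(g_{k+2}-2g_{k+4}+g_{k+6}).$$

The terms in $\kappa_1$ cancel, and Eq. (8) follows.

**Step 2: Two Parameters with the Same Effect Size**

Suppose that the error is $o(\epsilon)$ along a subsequence. Choose the bases uniformly smoothly in $\tau$, and pass to a further subsequence on which $\kappa$ converges uniformly on $K_0$.

There is a $\lambda>0$ for which the limit of $E$ at $x=x_u(\lambda)$ is not identically zero on $\{|h|^2=\lambda\}\times K_0$. If $\kappa_0\not\equiv0$, any small $\lambda$ works. Otherwise we need $g_{k+4}/g_{k+2}\ne1$. At $\lambda=0$ this ratio is $x_u(0)/(k+2)$. If that equals one, then $u>1/2$, and Eq. (S3) gives the ratio $1+\Phi^{-1}(u)\lambda^{-1/2}+O(1/\lambda)\ne1$ for large $\lambda$.

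Let the limit of $E$ attain its maximum $E^*>0$ at $(h^*,\tau^*)$. Its minimum is $-E^*$, attained at $(-h^*,\tau^*)$. The map $\sqrt n\psi\mapsto h$ is linear and invertible up to $O(\epsilon)$. Hence there are $\theta_\pm=(\psi_\pm,\tau^*)\in K$ with $2n\Delta=\lambda$ and $h\to\mp h^*$. Write $P_\pm$ for their laws.

**Step 3: Non-random Critical Values**

In case 1, the non-random part of the critical value is common to $\theta_+$ and $\theta_-$, and it must tend to $x_u(\lambda)$. By Eq. (8), the two acceptance probabilities differ by $2\epsilon E^*+o(\epsilon)$. This is a contradiction.

**Step 4: Bootstrap Critical Values**

In case 2, Eq. (8) confines $\hat x$ to a non-random interval $[x_-,x_+]$ with

$$x_\pm=x_u(\lambda)\pm\epsilon E^*/g_k+o(\epsilon),\qquad P_\pm(D\le x_\pm)=u+o(\epsilon).$$

The assumed accuracy then forces

$$P_+(\hat x<D\le x_+)=o(\epsilon),\qquad P_-(x_-<D\le\hat x)=o(\epsilon).$$

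Put $W=\sqrt n(\hat\theta-\theta_-)$. On $\{|W|\le2C\}$, the likelihood ratio between $P_-$ and $P_+$ is bounded above and below. Hence

$$P_-(x_-<D\le x_+,\ |W|\le2C)=o(\epsilon).$$

Now apply (C3) to the admissible functions $D-x_-$ and $D-x_--(x_+-x_-)\chi(|w|/C)$, and subtract. For large fixed $C$, the set between their zero levels has volume at least $c\epsilon$, and the Edgeworth density is bounded below on it. This set lies within the last event, whose probability is therefore at least $c\epsilon$. This contradiction completes the proof. ∎
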